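# A Characterization of the Demand Types that Admit an Ascending Auction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the demand types for which an ascending auction with linear prices can always stop at a competitive equilibrium when one exists. Goods are indivisible, utility is quasi-linear, valuations are concave and integer-valued, and endowments are arbitrary. Demand types are finite and contain the unit vectors. Substitutability is not necessary. The exact condition is that every set of goods carries a non-negative basket that is orthogonal to all edge directions, within that set, along which some prices rise and others fall. If the condition holds, a simple auction finds an equilibrium. If it fails, no ascending auction can guarantee to stop within a bounded distance of one. For unimodular demand types the condition forces complementarities to be nested. It is satisfied by markets for nested packages, and by a unimodular type that is not a basis change of strong substitutes. For every unimodular type, the prices of the grand bundle and of all bundles that omit one good can be made to ascend.

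**JEL Classification:** C61; C62; D44; D47; D51

**Keywords:** Ascending Auction, Tâtonnement, Competitive Equilibrium, Demand Types, Complements, Package Bidding, Unimodularity

## 1 Introduction

An ascending auction searches for market-clearing prices without ever taking back a price increase. The classical reason why this can succeed is substitutability: raising the price of one good does not reduce the demand for any other. The auctions of Kelso and Crawford (1982), Demange, Gale and Sotomayor (1986), Gul and Stacchetti (2000), Ausubel (2006) and Milgrom and Strulovici (2009) all rest on this property. Sun and Yang (2009) admit certain complements, but let one class of prices descend. Drexl and Kleiner (2015) show that this process, too, is an auction for substitutes once some axes are reversed. They ask whether price adjustment can be extended to the other economies in which an equilibrium is guaranteed to exist.

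The existence side of this question is well understood. Baldwin and Klemperer (2019) classify valuations by their *demand type*, the set of directions in which demand can change. An equilibrium always exists precisely if the demand type is unimodular (see also Danilov, Koshevoy and Murota 2001). Fujishige and Yang (2025) construct a dynamic auction for every unimodular type, with prices that may move in both directions. In this paper we characterize the demand types for which prices never need to fall.

We consider concave, integer-valued valuations, arbitrary endowments, and finite demand types that contain the unit vectors. A demand type determines finitely many *edge directions* in price space. Call such a direction *mixed* if it raises some prices and lowers others. A *monotone basket* for a set of goods is a non-zero, non-negative vector of these goods that is orthogonal to every mixed edge direction involving only these goods. Our main result, Theorem 1, is the following.

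> *There is an ascending auction that stops at an equilibrium price in every economy of a given demand type that has one if and only if every non-empty set of goods has a monotone basket.*

Under substitutes there are no mixed directions, so every basket is monotone. An ascending auction needs only one for each set of goods. The necessity part covers every rule that sets linear prices on the basis of past demand reports, and it remains true if any fixed error in the final prices is tolerated.

For unimodular types we show that the condition forces complementarities to be nested (Theorem 2). For markets in which bidders choose among groups of disjoint packages, we list exactly the structures that are unimodular and admit an ascending auction (Theorem 5). With nested packages and no substitution between them, the auction simply raises the price of the most overdemanded good. We also exhibit an ascending unimodular type that no change of basis turns into strong substitutes. Finally, every unimodular type admits an auction in which the prices of the grand bundle and of all bundles that omit one good never fall (Theorem 3). For unimodular types and mandatory participation, the payments of Ausubel (2006) make these auctions incentive compatible (Theorem 4).

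The closest earlier work is Ben-Zwi, Lavi and Newman (2013). They give an ascending auction for one class of submodular valuations outside gross substitutes, with one unit of each good, and call for a full characterization among submodular classes. Ben-Zwi (2016) and Murota and Shioura (2026) study which ascending rules work when goods are substitutes. The maximal domain theorem of Gul and Stacchetti (1999) does not conflict with our results, because it concerns classes that contain all unit-demand valuations.

Several of our tools are borrowed. The Lyapunov function and the way its changes are elicited come from Ausubel (2006), and the edge directions correspond to the search set of Fujishige and Yang (2025). The auction is a form of parametric linear programming (Gass and Saaty 1955). Monotone baskets resemble the covering vectors that make pivoting monotone in linear complementarity problems (Pang and Chandrasekaran 1985, Morris and Lawrence 1989). Granot and Veinott (1985) derive comparative statics for network flows from related sign conditions.

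### Illustration: Complements and Ascending Prices

One unit of each of two goods is for sale. Two bidders value good 1 at 12, one bidder values good 2 at 1, and two bidders want only the pair, which they value at 10. In every equilibrium, $p_1=12$ and $p_2\le 1$. An auctioneer who raises the price of every overdemanded good arrives at $(5,5)$. There the bidders for the pair leave, and good 2 is already too expensive.

Suppose that she instead raises only the price of the *most* overdemanded good. Excess demand starts at $(3,2)$, so she raises $p_1$. At $(10,0)$ excess demand drops to $(1,0)$, and at $(12,0)$ she has found an equilibrium.

Every price on this path is an equilibrium price for a market with additional pairs for sale: three at first, then one, and finally none. The auctioneer is gradually withdrawing a fictitious supply of the basket $(1,1)$. The only mixed edge directions are $\pm(1,-1)$. They leave the cost of the basket unchanged, so withdrawing the basket never calls for a move along them.

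Now take three goods and bidders for the packages $\{1,2\}$ and $\{2,3\}$. Equilibria still always exist. But $(1,-1,0)$, $(0,1,-1)$ and $(1,-1,1)$ are edge directions, and no basket is orthogonal to all three. We will see that no ascending rule can then work for all endowments and values.

Sections 2 to 4 describe the economy, the restrictions on preferences and competitive equilibria. Section 5 contains the auction and the characterization, and Section 6 treats incentives. Section 7 gives applications and Section 8 concludes. Two facts about unimodular types are proved in the Appendix.

## 2 Economy

There is a finite set $N$ of agents and a set $G$ of $m$ goods. The endowment is $\bar x\in\mathbb Z^G$. Agent $i$ has a valuation $v_i:\mathbb Z^G\to\mathbb Z\cup\{-\infty\}$ whose effective domain $\operatorname{dom}v_i$ is finite and non-empty. Negative quantities represent production. At prices $p\in\mathbb R^G$ her indirect utility is
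$$U_i(p)=\max_x\ \{v_i(x)-\langle p,x\rangle\},$$
and her demand set $D_i(p)$ consists of the maximizers. We write $\mathbf 1_S$ for the characteristic vector of $S\subseteq G$ and $\mathbf 1_j$ for the $j$th unit vector.

An allocation $(x^i)_{i\in N}$ is *feasible* if $x^i\in\operatorname{dom}v_i$ for all $i$ and $\sum_i x^i\le\bar x$. We consider only economies that have a feasible allocation.

**Definition 1.** *A* competitive equilibrium *is a feasible allocation together with a price vector $p\ge0$ such that $x^i\in D_i(p)$ for all $i$ and $\langle p,\bar x-\sum_i x^i\rangle=0$.*

Thus goods may remain unsold at a price of zero. Remark 1 explains why exact market clearing is covered as well.

**Definition 2.** *An* ascending auction *is a rule that announces prices $0\le p(0)\le p(1)\le\cdots$ in $\mathbb R^G$ and observes the sets $D_i(p(t))$, $i\in N$. Each announcement, and the decision to stop, may depend on the endowment, the agents' effective domains and all earlier observations. The outcome is the last price announced.*

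Until Section 6, agents report their demand sincerely.

## 3 Preferences and Demand Types

A non-zero integer vector is *primitive* if its entries have greatest common divisor one. Throughout the paper, a *demand type* is a finite set $\mathcal D\subseteq\mathbb Z^G$ of primitive vectors that satisfies $\mathcal D=-\mathcal D$ and contains all unit vectors. The last requirement says that bidders for single goods are allowed. The type is *unimodular* if any $m$ of its vectors have determinant $0$ or $\pm1$. Since the unit vectors are included, all smaller minors are then $0$ or $\pm1$ too.

**Definition 3.** *A valuation $v_i$ is* of type $\mathcal D$ *if, for every $p\in\mathbb R^G$,*

*(i) every edge of $\operatorname{conv}D_i(p)$ is parallel to a vector in $\mathcal D$, and*

*(ii) $D_i(p)$ contains all integer points of $\operatorname{conv}D_i(p)$.*

These are the integer-valued concave valuations of demand type $\mathcal D$ in the sense of Baldwin and Klemperer (2019). Condition (ii), which is concavity, holds automatically on $\{0,1\}^G$. An economy is of type $\mathcal D$ if all its valuations are. Strong substitutes, or $M^\natural$-concave, valuations are those of the type formed by the vectors $\pm\mathbf 1_j$ and $\mathbf 1_j-\mathbf 1_k$.

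**Definition 4.** *A demand type $\mathcal D$ is* ascending *if some ascending auction stops at an equilibrium price in every economy of type $\mathcal D$ that has a competitive equilibrium.*

Our condition is expressed through the following vectors in price space.

**Definition 5.** *An* edge direction *is a primitive vector $c$ that is orthogonal to $m-1$ linearly independent vectors of $\mathcal D$. It is* mixed *if it has both a positive and a negative entry.*

There are finitely many edge directions. Because $\mathcal D$ contains the unit vectors, they can be recognized by a *rank test*: a primitive vector $c$ with support $Z$ is an edge direction if and only if the vectors of $\mathcal D$ orthogonal to $c$, restricted to $Z$, have rank $|Z|-1$.

**Definition 6.** *A* monotone basket *for $S\subseteq G$ is a non-zero vector $w\in\mathbb R^G_+$, supported in $S$, such that $\langle w,c\rangle=0$ for every mixed edge direction $c$ supported in $S$.*

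*A* schedule *is a sequence $w^1,\dots,w^r$ of vectors whose supports partition $G$, such that each $w^s$ is a monotone basket for $S_s=\operatorname{supp}w^1\cup\dots\cup\operatorname{supp}w^s$.*

The basic obstruction is a pair of overlapping packages.

**Lemma 1.** *If two vectors of $\mathcal D$ restrict to $(1,1,0)$ and $(0,1,1)$ on a set $S$ of three goods, then $S$ has no monotone basket.*

*Proof.* By the rank test, the vectors $(1,-1,0)$, $(0,1,-1)$ and $(1,-1,1)$ on $S$, extended by zeros, are mixed edge directions. They span $\mathbb R^S$. □

## 4 Competitive Equilibrium

Define the Lyapunov function
$$h(p)=\langle p,\bar x\rangle+\sum_{i\in N}U_i(p).$$
It is convex. We use the following part of the Unimodularity Theorem (Danilov et al. 2001, Baldwin and Klemperer 2019): if all valuations are of one unimodular type and $\bar x\in\sum_i\operatorname{dom}v_i$, then $\bar x\in\sum_iD_i(p)$ for some $p\in\mathbb R^G$. The next proposition collects standard consequences of duality and of this theorem.

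**Proposition 1.** *(i) The function $h$ is bounded below on $\mathbb R^G_+$.*

*(ii) If a competitive equilibrium exists, the equilibrium prices are exactly the minimizers of $h$ on $\mathbb R^G_+$. Each of them supports every equilibrium allocation, and these allocations maximize total value.*

*(iii) Every economy of a unimodular type has a competitive equilibrium.*

*Proof.* For $p\ge0$ and a feasible allocation,
$$h(p)\ \ge\ \sum_iv_i(x^i)+\Big\langle p,\bar x-\sum_ix^i\Big\rangle\ \ge\ \sum_iv_i(x^i).\tag{1}$$
Equality holds throughout if and only if the price and the allocation form an equilibrium. This proves (i) and (ii).

For (iii), add an agent whose valuation is zero on the domain $\{0,\dots,M\}^G$. Choose $M$ larger than any quantity that a feasible allocation leaves unsold. The Unimodularity Theorem gives a price $p$ at which the enlarged market clears exactly. The added agent receives fewer than $M$ units of each good, so $p\ge0$. She receives no good with a positive price. Removing her leaves an equilibrium. □

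**Remark 1.** Suppose that the market can clear exactly at some non-negative price. By (ii), it can then do so at every minimizer of $h$ on $\mathbb R_+^G$. Our auctions therefore also apply without free disposal, provided that they start below an equilibrium price, as in Drexl and Kleiner (2015).

## 5 Tâtonnement

Fix a demand type $\mathcal D$. The hyperplanes
$$\{q\in\mathbb R^G:\langle d,q\rangle=k\},\qquad d\in\mathcal D,\ k\in\mathbb Z,$$
divide price space into polytopes, which we call *cells*. A *vertex* is a vertex of a cell, and two vertices are *neighbors* if an edge of a cell joins them. The origin is a vertex, and neighbors differ by a positive multiple of an edge direction. Let $\Delta$ be the least common multiple of the non-zero determinants of $m$ vectors of $\mathcal D$. By Cramer's rule, all vertices lie in $\Delta^{-1}\mathbb Z^G$. None of these objects depends on the valuations.

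**Lemma 2.** *If $v_i$ is of type $\mathcal D$, then $U_i$ is affine on every cell. For neighbors $p$ and $p'$,*
$$U_i(p)-U_i(p')=\min_{x\in D_i(p)}\langle x,p'-p\rangle.\tag{2}$$

*Proof.* If $D_i(q)$ has more than one element, its convex hull has an edge. By Definition 3, $D_i(q)$ then contains bundles $x$ and $x+d$ with $d\in\mathcal D$. Hence $\langle d,q\rangle=v_i(x+d)-v_i(x)$ is an integer. In the interior of a cell, demand is therefore single-valued, and so locally constant. This proves the first claim.

The derivative of $U_i$ at $p$ in the direction $p'-p$ is $-\min_{x\in D_i(p)}\langle x,p'-p\rangle$. Since $U_i$ is affine between $p$ and $p'$, equation (2) follows. □

By (2), the auctioneer can compute $h(p)-h(p')$ for every neighbor $p'$ from the reports at $p$. For $S\subseteq G$ let
$$F_S=\{q\in\mathbb R^G_+:q_j=0\text{ for }j\notin S\}.$$
This set is a union of faces of cells.

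**Lemma 3.** *Let $g$ be convex and affine on every cell. A vertex $p\in F_S$ minimizes $g$ on $F_S$ if $g(p')\ge g(p)$ for all its neighbors $p'\in F_S$.*

*Proof.* Suppose that $g(q)<g(p)$ for some $q\in F_S$. By convexity, all points of the segment $(p,q]$ are better than $p$. Those close to $p$ lie in a face $Q\subseteq F_S$ of a cell that has $p$ as a vertex. Since $g$ is affine on the polytope $Q$, it decreases along some edge of $Q$ at $p$. □

The auction takes as input non-zero vectors $w^1,\dots,w^r\ge0$ whose supports partition $G$. As before, $S_s$ is the union of the first $s$ supports. The auction opens the markets in stages. Within a stage it chooses the price change with the greatest excess demand per unit increase in the cost of the current basket.

---
**Algorithm 1** Basket auction

1. Set $p:=0$.
2. **for** $s=1,\dots,r$ **do**
3. &emsp;**while** $p$ has a neighbor $p'\in F_{S_s}$ with $\langle w^s,p'-p\rangle>0$ and $h(p')<h(p)$ **do**
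4. &emsp;&emsp;Choose such a neighbor that maximizes $\dfrac{h(p)-h(p')}{\langle w^s,p'-p\rangle}$.
5. &emsp;&emsp;Set $p:=p'$.
6. &emsp;**end while**
7. **end for**

---

The algorithm ignores all moves that do not raise the cost of the basket. The following lemma shows that they are never needed.

**Lemma 4.** *Let $p$ be a vertex that minimizes $h+\theta\langle w,\cdot\rangle$ on $F_S$ for some $\theta\ge0$. Started at $p$, the while loop with basket $w$ and set $S$ stops after finitely many steps at a minimizer of $h$ on $F_S$. Every price to which it moves minimizes $h+\rho\langle w,\cdot\rangle$ on $F_S$ for some $\rho>0$.*

*Proof.* Let $\rho$ be the maximal ratio in line 4, and let $\rho=0$ if no neighbor qualifies. The hypothesis on $p$ gives $\rho\le\theta$. We claim that every neighbor $p'\in F_S$ satisfies
$$h(p')-h(p)+\rho\langle w,p'-p\rangle\ge0.\tag{3}$$
If $\langle w,p'-p\rangle>0$, this follows from the definition of $\rho$. Otherwise the left-hand side is at least $h(p')-h(p)+\theta\langle w,p'-p\rangle$, which is non-negative. By Lemma 3, $p$ therefore minimizes $h+\rho\langle w,\cdot\rangle$ on $F_S$.

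If the loop stops, then $\rho=0$ and $p$ minimizes $h$ on $F_S$. If it does not, then $\rho>0$ and the chosen neighbor satisfies (3) with equality. That neighbor also minimizes $h+\rho\langle w,\cdot\rangle$, so the argument can be repeated.

At vertices, $h$ takes values in $\Delta^{-1}\mathbb Z$. It falls at every step and is bounded below, so the loop is finite. □

### Monotone Convergence

**Proposition 2.** *In every economy of type $\mathcal D$, Algorithm 1 stops at a minimizer of $h$ on $\mathbb R^G_+$. If its input is a schedule, no price ever falls.*

*Proof.* Put $S_0=\emptyset$. We show by induction that stage $s$ ends at a minimizer of $h$ on $F_{S_s}$.

Stage $s$ starts at a vertex $p$ that minimizes $h$ on $F_{S_{s-1}}$, and $\langle w^s,p\rangle=0$. Given $q\in F_{S_s}$, let $q'$ be obtained by setting the coordinates in $\operatorname{supp}w^s$ to zero. Since $h$ is Lipschitz continuous, there is a $\theta\ge0$, independent of $q$, such that
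$$h(q)+\theta\langle w^s,q\rangle\ \ge\ h(q')\ \ge\ h(p).$$
Lemma 4 now completes the induction.

Every step of stage $s$ is a positive multiple of an edge direction $c$ that is supported in $S_s$ and satisfies $\langle w^s,c\rangle>0$. In particular, $c$ has a positive entry. If $w^s$ is a monotone basket for $S_s$, then $c$ is not mixed, and hence $c\ge0$. □

### Necessity

We now start from an arbitrary ascending auction and extract a monotone basket from its behavior. Only very simple agents are needed. A *producer of $d\in\mathcal D$*, with integer cost $b_d$ and capacity $M_d$, has the valuation
$$v(-kd)=-kb_d\qquad\text{for }k=0,\dots,M_d,$$
and $-\infty$ elsewhere. This valuation is of type $\mathcal D$, and its indirect utility is $M_d(\langle d,q\rangle-b_d)^+$, where $a^+=\max\{a,0\}$. A producer of $-\mathbf 1_j$ with cost $-1$ is just a buyer who values units of good $j$ at one.

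**Lemma 5.** *Let $z\in\Delta\mathbb Z^G$, and let $(b_d)_{d\in\mathcal D}$ be integers such that*
$$P=\{q:\langle d,q\rangle\le b_d\text{ for all }d\in\mathcal D\}$$
*is a non-empty subset of $\mathbb R^G_+$. Consider the economy with endowment $-z$ and one producer of each $d$ with cost $b_d$. If all capacities are large enough, it has an equilibrium in which the market clears exactly. Its equilibrium prices are the maximizers of $\langle z,\cdot\rangle$ on $P$.*

*Proof.* The set $P$ is a polytope. Let $\mu$ be the maximum of $\langle z,\cdot\rangle$ on $P$. By linear programming duality there are $\lambda_d\ge0$ with $\sum_d\lambda_dd=z$ and $\sum_d\lambda_db_d=\mu$. We may take a basic solution, which is integral because $z\in\Delta\mathbb Z^G$. Suppose that $M_d>\lambda_d$ for all $d$. Then
$$h(q)=-\langle z,q\rangle+\sum_dM_d(\langle d,q\rangle-b_d)^+\ \ge\ -\mu+\sum_d(M_d-\lambda_d)(\langle d,q\rangle-b_d)^+.$$
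Thus $h>-\mu$ outside $P$, while $h=-\langle z,\cdot\rangle$ on $P$. The minimum of $h$ is $-\mu$, and it is attained exactly at the stated maximizers. The bundles $-\lambda_dd$ sum to the endowment and have total value $-\mu$. The claim follows from (1). □

**Proposition 3.** *Let $\tau\ge0$. Suppose that an ascending auction stops within sup-norm distance $\tau$ of an equilibrium price in every economy of type $\mathcal D$ that has one. Then every non-empty $S\subseteq G$ has a monotone basket.*

*Proof.* Fix $S$. We build economies that look alike at low prices, record which price the auction first raises beyond this range, and apply Sperner's lemma to the record.

*Step 1: Test economies.* Let $B=[0,\tau+1]^G$. Choose an integer $H>2\tau+1$ such that $\langle d,q\rangle<H$ for all $d\in\mathcal D$ and $q\in B$. Let $P_0=[1,H]^G$. For every mixed edge direction $c$ supported in $S$, let
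$$P_c=\{q\ge\mathbf 1_G:\ \langle d,q\rangle\le H\text{ for all }d\in\mathcal D\text{ with }\langle d,c\rangle=0\}.$$
This set contains $\mathbf 1_G$. Since $\mathcal D=-\mathcal D$, its recession cone is $\mathbb Rc\cap\mathbb R^G_+$. This cone equals $\{0\}$ because $c$ is mixed, so $P_c$ is bounded.

We call $P_0$ and the sets $P_c$ the *test polytopes*. Each can be written as in Lemma 5, with $b_{-\mathbf 1_j}=-1$ for all $j$ and with $b_d\ge H$ for all other $d$. Constraints that are not wanted are made redundant by a large $b_d$.

For $z\in\mathbb Z^G$, apply Lemma 5 to $\Delta z$ and to each of the finitely many test polytopes, using the same capacities in all cases. The resulting economies have the same endowment and the same effective domains. They also generate the same reports at all prices in $B$: the producers of the vectors $-\mathbf 1_j$ are identical across economies, and every other agent demands only the zero bundle. For given $z$, the auction therefore behaves identically in all test economies, up to and including its first announcement outside $B$.

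*Step 2: Labels.* Suppose that $z$ has a positive entry $z_j$. In the economy for $P_0$, every equilibrium price of good $j$ equals $H$. The auction must therefore leave $B$. Let $\ell(z)$ be a good whose price exceeds $\tau+1$ in the first announcement outside $B$.

Prices never fall, so the final price of $\ell(z)$ exceeds $\tau+1$ in every test economy for $z$. Each of these economies thus has an equilibrium price $q$ with $q_{\ell(z)}>1$. The maximizers of a linear function on a polytope form a face, and so
$$\text{on every test polytope, some vertex }q\text{ that maximizes }\langle z,\cdot\rangle\text{ has }q_{\ell(z)}>1.\tag{4}$$
Applied to $P_0$, this shows that $z_{\ell(z)}\ge0$.

*Step 3: Sperner's lemma.* For a positive integer $n$ consider the simplex
$$\Sigma_n=\Big\{z\in\mathbb R^G:\ z\ge-\mathbf 1_G,\quad z_j=-1\text{ for }j\notin S,\quad \sum_{j\in S}z_j=n\Big\}.$$
Its barycentric coordinates are proportional to $z_j+1$ for $j\in S$. Every integer point of $\Sigma_n$ has a label. By Step 2, the label belongs to $S$ and the corresponding barycentric coordinate is positive.

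Give $\Sigma_n$ its standard triangulation, whose vertices are the integer points and whose mesh is bounded independently of $n$. By Sperner's lemma, some small simplex has vertices $z^{n,j}$, $j\in S$, with $\ell(z^{n,j})=j$. Along a subsequence, the vectors $z^{n,j}/n$ converge for all $j\in S$ to one and the same limit $w$. This limit is non-negative, is supported in $S$, and has entries that sum to one.

*Step 4: The limit is a monotone basket.* Let $c$ be a mixed edge direction supported in $S$, and let $j\in S$. The polytope $P_c$ has finitely many vertices. By (4), one vertex $q^j$ with $q^j_j>1$ maximizes $\langle z^{n,j},\cdot\rangle$ on $P_c$ for infinitely many $n$ in the subsequence. It therefore maximizes $\langle w,\cdot\rangle$.

The average $\bar q$ of the points $q^j$, $j\in S$, also maximizes $\langle w,\cdot\rangle$ on $P_c$, and $\bar q_j>1$ for every $j\in S$. The vector $c$ is supported in $S$ and is orthogonal to the normals of all constraints of $P_c$ other than $q\ge\mathbf 1_G$. Hence $\bar q\pm\varepsilon c\in P_c$ for small $\varepsilon>0$. Optimality of $\bar q$ gives $\langle w,c\rangle=0$. □

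Combining the two directions gives the main result.

**Theorem 1.** *For a demand type $\mathcal D$, the following are equivalent.*

*(i) $\mathcal D$ is ascending.*

*(ii) For some $\tau\ge0$, an ascending auction stops within distance $\tau$ of an equilibrium price in every economy of type $\mathcal D$ that has one.*

*(iii) Every non-empty set of goods has a monotone basket.*

*(iv) There is a schedule.*

*With any schedule, Algorithm 1 is an ascending auction that finds an equilibrium price in every economy of type $\mathcal D$ that has one.*

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Proposition 3. Given (iii), choose a monotone basket for $G$, remove its support, choose a monotone basket for the remaining goods, and continue until none is left. In reverse order these baskets form a schedule. Finally, Propositions 1 and 2 give the last statement, and with it the implication from (iv) to (i). □

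**Remark 2.** The economies used for necessity clear exactly, and all their equilibrium prices are strictly positive. Randomization does not remove the obstruction. Suppose that a randomized ascending auction succeeds with probability greater than $m/(m+1)$ in every economy with an equilibrium. By the economy for $P_0$, some good $j$ with $z_j\ge0$ is the label in Step 2 with probability greater than $1/(m+1)$. With this good as $\ell(z)$, statement (4) still holds, and so does the conclusion.

One might hope to do better by admitting only some of the valuations of a type. This does not help if the class is invariant under rescaling and under per-unit taxes and subsidies.

**Corollary 1.** *Let $\mathcal V$ be a set of valuations of type $\mathcal D$ that is closed under $v\mapsto kv+\langle a,\cdot\rangle$ for all positive integers $k$ and all $a\in\mathbb Z^G$. Suppose that every $d\in\mathcal D$ is parallel to an edge of the convex hull of a demand set of some member of $\mathcal V$. Then some ascending auction finds an equilibrium price in every economy with valuations in $\mathcal V$ that has one if and only if $\mathcal D$ is ascending.*

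*Proof.* Only necessity needs an argument. Given $d$, choose $v\in\mathcal V$ and a price at which the convex hull of the demand set is a segment parallel to $d$. Such a price is obtained by perturbing a price at which this segment is an edge. It can be taken rational; call it $q^0$. The demand set there is $\{x,x-d,\dots,x-\nu d\}$ for some $x$ and $\nu\ge1$.

Given a cost $b_d$, choose an integer vector $q^1$ with $\langle d,q^1\rangle=b_d$, which is possible because $d$ is primitive. Take $k$ large with $kq^0$ integral. On any prescribed bounded set of prices, the valuation $kv+\langle q^1-kq^0,\cdot\rangle$ then has the demand of a producer of $d$ with cost $b_d$ and capacity $\nu$, shifted by $x$. Its effective domain does not depend on $b_d$.

In Step 1, replace each producer by sufficiently many such agents and add their shifts to the endowment. Let the prescribed set be an open ball that contains $B$ and all test polytopes. On this ball the new economies behave like those of Lemma 5. They have equilibria and, by convexity of $h$, the same equilibrium prices as before. The rest of the proof of Proposition 3 is unchanged. □

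### Unimodular Demand Types

For unimodular types an equilibrium always exists, and monotone baskets have a direct economic meaning. They are the baskets whose withdrawal from the market never requires a price to fall.

**Proposition 4.** *Let $\mathcal D$ be unimodular and let $w\in\mathbb Z^G_+$ be non-zero. Then $w$ is a monotone basket for $G$ if and only if the following holds in every economy of type $\mathcal D$: for each equilibrium price $p$ at endowment $\bar x+w$, there is an equilibrium price $p'\ge p$ at endowment $\bar x$.*

*Proof.* Let $w$ be monotone. The price $p$ minimizes $h+\langle w,\cdot\rangle$ on $F_G$. By Lemma 2, it is a convex combination of vertices that do the same. From each of these, the loop in Lemma 4 ascends to a minimizer of $h$. The same convex combination of the end points is the required $p'$.

Conversely, let $c$ be a mixed edge direction with $\langle w,c\rangle\ne0$. The segment $P=(\mathbf 1_G+\mathbb Rc)\cap\mathbb R^G_+$ has the form required in Lemma 5, and $\Delta=1$. Choose capacities that work for both $z=0$ and $z=w$. At endowment $0$, the vector $\mathbf 1_G$ is an equilibrium price. At endowment $-w$, the only equilibrium price is an end point of $P$, which has a zero coordinate. □

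The condition also takes a combinatorial form. The *packages* of $\mathcal D$ are the non-empty sets $\{j:d_j>0\}$ with $d\in\mathcal D$. They are *nested* if any two of them are disjoint or one contains the other. In that case the maximal packages partition $G$, and we call them *families*.

**Theorem 2.** *A unimodular demand type is ascending if and only if its packages are nested and its families can be ordered as $K_1,\dots,K_r$ so that $\mathbf 1_{K_1},\dots,\mathbf 1_{K_r}$ is a schedule. With this schedule, every step of Algorithm 1 raises the prices of a set of goods by one unit.*

*Proof.* Sufficiency follows from Theorem 1, and the last statement from Lemma A.1. Suppose that $\mathcal D$ is ascending.

Assume that the packages $A$ and $A'$ of two vectors $d$ and $d'$ are not nested. Choose $j\in A\setminus A'$, $k\in A\cap A'$ and $l\in A'\setminus A$. If $d_l=-1$, the minor of $d$ and $d'$ on $\{k,l\}$ equals $\pm2$. Hence $d_l=0$, and likewise $d'_j=0$. Lemma 1 now contradicts Theorem 1. So the packages are nested.

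It suffices to show that every non-empty union $S$ of families contains a family $K$ such that $\mathbf 1_K$ is a monotone basket for $S$. The order is then obtained by removing such families one at a time, from last to first.

Let $w$ be a monotone basket for $S$. By the rank test, $\mathbf 1_j-\mathbf 1_k$ is an edge direction exactly if $j$ and $k$ are distinct goods of one family. Thus $w$ is constant on families. Choose a family $K$ on which it is positive. We show that $\langle\mathbf 1_K,c\rangle=0$ for every mixed edge direction $c$ supported in $S$, by induction on the size of its support.

If the support has two elements, then $c=\mathbf 1_j-\mathbf 1_k$ by Lemma A.1. The goods $j$ and $k$ lie in one family, and the claim holds.

Otherwise, Lemma A.2 gives $c=c'+c''$, where $c'$ and $c''$ are edge directions whose supports partition that of $c$, and $c'$ is mixed. By induction, $\langle\mathbf 1_K,c'\rangle=0$. If $c''$ is mixed, the same holds for $c''$. If it is not mixed, then $\langle w,c''\rangle=\langle w,c\rangle-\langle w,c'\rangle=0$ forces $c''$ to vanish on $K$. □

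When the condition fails, some individual prices have to fall. The prices of large bundles, however, need not.

**Theorem 3.** *Let $\mathcal D$ be any unimodular demand type, and run Algorithm 1 with the single basket $\mathbf 1_G$. In every economy of type $\mathcal D$ it stops at an equilibrium price $p^*$ with the smallest possible sum, after at most $\sum_jp^*_j$ steps. The price of the bundle $G$ rises at every step, and the price of a bundle $G\setminus\{j\}$ never falls.*

*Proof.* By Propositions 1 and 2, the final price $p^*$ is an equilibrium price. By Lemma 4, either $p^*=0$ or $p^*$ minimizes $h+\rho\langle\mathbf 1_G,\cdot\rangle$ on $\mathbb R^G_+$ for some $\rho>0$. In both cases it has the smallest sum among the minimizers of $h$.

By Lemma A.1, each step is a vector $c\in\{-1,0,1\}^G$, and it satisfies $\sum_kc_k\ge1$. This bounds the number of steps. It also gives $\sum_{k\ne j}c_k\ge0$ for every $j$. □

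The prices of these bundles determine all item prices. There is no conflict with Theorem 1: the bundles need not belong to $\mathcal D$, and the auction still relies on item prices being non-negative.

## 6 Incentive Compatibility

The payment rule of Ausubel (2006), in the form used by Drexl and Kleiner (2015), depends only on identity (2). It therefore carries over to our auctions.

Let $\mathcal D$ be unimodular, and let participation be mandatory. In round $t$ each agent $i$ reports a finite non-empty set $X_i(t)\subseteq\mathbb Z^G$. The auctioneer takes one step of Algorithm 1, using these reports in place of the demand sets in (2). If the algorithm stops in round $T$, she selects bundles $x^i\in X_i(T)$ with $\sum_ix^i\le\bar x$ and $\langle p(T),\bar x-\sum_ix^i\rangle=0$. Agent $i$ pays
$$a_i=\sum_{k\ne i}\Big[\sum_{t=0}^{T-1}\min_{x\in X_k(t)}\langle x,p(t+1)-p(t)\rangle-\langle p(T),x^k\rangle\Big].$$
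As in Drexl and Kleiner (2015), all payoffs are $-\infty$ if the auction never stops. The same applies if no selection exists. If the input is a schedule, prices ascend whatever the agents report.

**Theorem 4.** *For economies of a unimodular type, sincere bidding is an ex post Nash equilibrium of this game, and the resulting allocation is efficient.*

*Proof.* Suppose that all agents other than $i$ bid sincerely and that the game ends with an allocation. By (2), the bracket for agent $k$ equals
$$U_k(0)-U_k(p(T))-\langle p(T),x^k\rangle=U_k(0)-v_k(x^k).$$
The payoff of agent $i$ is therefore
$$\sum_{k\in N}v_k(x^k)-\sum_{k\ne i}U_k(0).$$
She cannot influence the second sum. The first is at most the maximal total value of a feasible allocation. By Propositions 1 and 2, sincere bidding attains this bound. □

## 7 Applications

### Substitutes

Suppose that every vector of $\mathcal D$ has at most one positive and at most one negative entry. If such a vector is orthogonal to $c$, it is also orthogonal to $(|c_j|)_{j\in G}$. Hence no edge direction is mixed, and every basket is monotone. Conversely, if some vector has two positive entries, the rank test gives a mixed edge direction on those two goods. Substitutes are thus exactly the case in which the orthogonality condition is vacuous.

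### Two Goods

With two goods, the mixed edge directions are the normals of the strictly positive vectors of $\mathcal D$. A monotone basket for $G$ must be parallel to each of these vectors. Theorem 1 gives the following.

**Corollary 2.** *A demand type for two goods is ascending if and only if it contains at most one strictly positive vector. In particular, for arbitrary integer valuations on $\{0,1\}^2$, an ascending auction finds an equilibrium whenever one exists.*

### Package Bidding

Let $\mathcal A$ be a collection of non-empty subsets of $G$ that contains all singletons. Let it be partitioned into *groups*, each consisting of pairwise disjoint packages. Consider the demand type
$$\mathcal D_{\mathcal A}=\{\pm\mathbf 1_A:A\in\mathcal A\}\ \cup\ \{\mathbf 1_A-\mathbf 1_{A'}:A\ne A'\text{ in the same group}\}.$$
It includes every bidder who wants at most one package from some group. Strong substitutes are obtained when the singletons are the only packages and form one group.

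**Theorem 5.** *The type $\mathcal D_{\mathcal A}$ is unimodular and ascending if and only if $\mathcal A$ is nested and its families can be ordered so that the following holds. Any two packages of the same group lie in different families, and the one in the earlier family is that entire family.*

*Proof.* Suppose that the type is unimodular and ascending. Its packages are the members of $\mathcal A$. By Theorem 2 they are nested, and we take the order of the families given there.

Let $A\ne A'$ belong to one group. If both lay in one family $K$, the vectors $\mathbf 1_K$ and $\mathbf 1_A-\mathbf 1_{A'}$ would have a minor equal to $\pm2$. So we may assume that $A\subseteq K_s$ and $A'\subseteq K_{s'}$ with $s<s'$. If $A\ne K_s$, choose $j\in A$, $k\in K_s\setminus A$ and $l\in A'$. The vector $\mathbf 1_j-\mathbf 1_k+\mathbf 1_l$ is orthogonal to $\mathbf 1_{K_s}$ and to $\mathbf 1_A-\mathbf 1_{A'}$, so it is a mixed edge direction by the rank test. It is supported in $K_1\cup\dots\cup K_{s'}$ but is not orthogonal to $\mathbf 1_{K_{s'}}$, a contradiction.

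Conversely, let $K_1,\dots,K_r$ be an order with the stated property. We compare packages by the position of their families.

*Unimodularity.* Draw each family as a directed path whose arcs are its goods. Since $\mathcal A$ is nested, the arcs can be arranged so that every package is a subpath. If a family is not the last member of its group, glue the first node of its path to the first node of the last member. Glue the first nodes of all remaining families to a common root.

Every path is attached to a later path or to the root, so the result is a tree. All packages of a group start at the same node. Each vector of $\mathcal D_{\mathcal A}$ is therefore the signed incidence vector of a path in this tree. Such vectors form a network matrix, and all minors of a network matrix are $0$ or $\pm1$ (Schrijver 1986, Section 19.3).

*Schedule.* Let $c$ be an edge direction supported in $K_1\cup\dots\cup K_s$. Write $c(A)=\sum_{j\in A}c_j$, and suppose that $c(K_s)\ne0$. We must show that $c$ is not mixed.

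In every family $K$ with $c(K)\ne0$ there is a good $j(K)$ such that all packages containing it have a non-zero sum. To find it, start from $K$ and repeatedly pass to a maximal proper subpackage with a non-zero sum. This is possible because the maximal proper subpackages partition any package that is not a singleton.

Call two packages *tied* if they belong to the same group and have the same sum. Construct a set $J$ by going through $K_s,K_{s-1},\dots,K_1$. Put $j(K_s)$ into $J$. For an earlier family $K$, put $j(K)$ into $J$ if $K$ is tied to a later package that meets $J$. Every package that meets $J$ has a non-zero sum, so $j(K)$ is defined when it is needed. No package contains more than one good of $J$.

Consider an equivalence class of tied packages in which some member meets $J$. The common sum is non-zero, so all members lie in $K_1\cup\dots\cup K_s$. Each member other than the last is then an entire family that precedes $K_s$. It meets $J$ exactly if some later member does. Hence the last member meets $J$, and so do all the others.

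It follows that $\mathbf 1_J$ is orthogonal to every vector of $\mathcal D_{\mathcal A}$ that is orthogonal to $c$. These vectors have rank $m-1$, so $c=\pm\mathbf 1_J$. Thus $\mathbf 1_{K_1},\dots,\mathbf 1_{K_r}$ is a schedule, and Theorem 1 applies. □

For an interpretation, let the families be frequency bands, each divided into nested geographic areas. National licenses in different bands may be substitutes for one another, and bidders may also want regional packages within a band. What Theorem 5 rules out is, for example, substitution between proper parts of two different bands.

When every package forms its own group, we obtain the setting of package bids without substitution. Nested packages are familiar there because they make winner determination easy (Rothkopf, Pekeč and Harstad 1998), and they underlie the auction format of Goeree and Holt (2010). They also mark the exact limit of ascending item prices.

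**Corollary 3.** *The type $\{\pm\mathbf 1_A:A\in\mathcal A\}$ is ascending if and only if $\mathcal A$ is nested. In that case the following auction finds a competitive equilibrium in every economy of this type. Start at $p=0$. As long as some good has positive excess demand*
$$\sum_{i\in N}\min_{x\in D_i(p)}x_j-\bar x_j,$$
*raise by one unit the price of one good for which this number is largest.*

*Proof.* Necessity follows from Lemma 1 and Theorem 1. If $\mathcal A$ is nested, the type is unimodular by Theorem 5. Let $c$ be an edge direction with $c(G)\ne0$. Then $c(K)\ne0$ for some family $K$. The vector $\mathbf 1_{j(K)}$ from the preceding proof is orthogonal to every $\mathbf 1_A$ that is orthogonal to $c$, so $c=\pm\mathbf 1_{j(K)}$. Therefore $\mathbf 1_G$ is a monotone basket, and by (2) and Lemma A.1, Algorithm 1 reduces to the stated rule. □

This special rule is the counterpart of the greedy algorithm for laminar convex and $M^\natural$-convex functions (see Murota 2003). The classical auctions for substitutes instead minimize an $L^\natural$-convex function.

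### Gross Substitutes and Complements

In the model of Sun and Yang (2006) the goods are split into two non-empty classes. The demand type consists of the vectors $\pm\mathbf 1_j$, the vectors $\mathbf 1_j-\mathbf 1_k$ within a class, and the vectors $\pm(\mathbf 1_j+\mathbf 1_k)$ across classes. Lemma 1 applies to two goods of one class and one good of the other. Falling prices, as in the double-track process, therefore cannot be avoided when all endowments are allowed.

**Corollary 4.** *With three or more goods, the gross substitutes and complements type is not ascending.*

### Beyond Basis Changes

The unimodular types above are given by network matrices, and a change of basis turns these into strong substitutes. One might conjecture that this is true of every ascending unimodular type. It is not.

Take four goods, arranged in the pairs $\{1,2\}$ and $\{3,4\}$. An agent may exchange either good of one pair for either good of the other, or exchange the pairs as a whole. Formally, let $\mathcal D^*$ consist of the unit vectors, the vectors
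$$\mathbf 1_j-\mathbf 1_k\quad(j\in\{1,2\},\ k\in\{3,4\}),\qquad d^*=(1,1,-1,-1),$$
and their negatives. This is a representation of the cographic system of $K_{3,3}$ (Danilov and Grishukhin 1999).

**Proposition 5.** *The type $\mathcal D^*$ is unimodular and ascending. No invertible linear map sends it into the strong substitutes type.*

*Proof.* Without $\pm d^*$, the type is contained in the strong substitutes type, which is unimodular. Three independent vectors other than $\pm d^*$ have a cofactor vector $\pm\mathbf 1_C$, where $C$ is a connected set of nodes in the cycle $1,3,2,4$. Their determinant with $d^*$ is $\pm\langle d^*,\mathbf 1_C\rangle$. This lies in $\{-1,0,1\}$, because $C$ is neither $\{1,2\}$ nor $\{3,4\}$. Thus $\mathcal D^*$ is unimodular.

The edge directions $\pm\mathbf 1_C$ are not mixed. Any other edge direction $c$ is determined by $d^*$ and two further vectors. If both are unit vectors, then $c$ is $\pm(\mathbf 1_1-\mathbf 1_2)$, or $\pm(\mathbf 1_3-\mathbf 1_4)$, or not mixed. Otherwise we may assume by symmetry that one of them is $\mathbf 1_1-\mathbf 1_3$. Then $c=(\alpha,\beta,\alpha,\beta)$, and the last vector imposes $\alpha=0$, $\beta=0$ or $\alpha=\beta$. So $c$ is not mixed. Hence $\mathbf 1_G$ alone is a schedule.

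Identify each vector with its negative. The ten strong substitutes vectors for four goods correspond to the edges of $K_5$, and their linearly dependent triples to its triangles. Any nine of them therefore contain exactly seven dependent triples. The nine vectors of $\mathcal D^*$ contain exactly six. Four have the form $\{\mathbf 1_j,\mathbf 1_k,\mathbf 1_j-\mathbf 1_k\}$, and two express $d^*$ as a sum of two differences. Invertible linear maps preserve this count. □

## 8 Discussion

Unimodularity decides whether a demand type guarantees a competitive equilibrium. Theorem 1 decides whether rising prices can always reach one when it exists. The two conditions are logically independent. Two overlapping pairs among three goods are unimodular but not ascending, while arbitrary valuations for two items are ascending but not unimodular. Under complements, it matters which of the overdemanded goods becomes more expensive, and a monotone basket tells the auctioneer how to choose.

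Like the Unimodularity Theorem, our characterization ranges over all endowments. For a fixed supply, such as one unit of each good, other classes can admit ascending auctions, as in Ben-Zwi et al. (2013). We also require the auction to end at, or near, an equilibrium price. Auctions that use an ascending path only to collect information, as in Blumrosen and Nisan (2010), pose a different question.

The condition of Theorem 1 can be checked by listing the edge directions and solving linear programs, but there may be exponentially many edge directions. We do not know whether ascending unimodular types can be recognized in polynomial time. It also remains open how often prices must change direction when a demand type is not ascending.

## Appendix: Edge Directions of Unimodular Types

Throughout the Appendix, $\mathcal D$ is unimodular.

**Lemma A.1.** *Every edge direction $c$ satisfies $\langle d,c\rangle\in\{-1,0,1\}$ for all $d\in\mathcal D$. In particular, $c\in\{-1,0,1\}^G$. The vertices are the integer vectors, and the neighbors of a vertex $p$ are the points $p+c$ with $c$ an edge direction.*

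*Proof.* Let $d^1,\dots,d^{m-1}\in\mathcal D$ be independent and orthogonal to $c$. Their cofactor vector is $kc$ for a non-zero integer $k$, because $c$ is primitive. Then $k\langle d,c\rangle=\det(d^1,\dots,d^{m-1},d)\in\{-1,0,1\}$, which proves the first two statements.

Since $\Delta=1$, all vertices are integral. Conversely, every integer vector lies on a hyperplane with normal $d$ for each $d\in\mathcal D$, so it is a vertex. The line $p+\mathbb Rc$ is an intersection of such hyperplanes, and $p+c$ is the next integer point on it. □

**Lemma A.2.** *Let $c$ be a mixed edge direction with at least three non-zero entries. Then $c=c'+c''$ for two edge directions with disjoint supports, of which $c'$ is mixed.*

*Proof.* Let $Z$ be the support of $c$. Extend the unit vectors $\mathbf 1_j$, $j\notin Z$, to a set $R$ of $m-1$ independent vectors of $\mathcal D$ orthogonal to $c$. At least two vectors are added; call two of them $d^1$ and $d^2$. For $a=1,2$, let $\Pi_a$ be the plane orthogonal to $R\setminus\{d^a\}$. Both planes consist of vectors supported in $Z$. They are distinct, because $\Pi_1\cap\Pi_2=\mathbb Rc$.

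Fix $a$ and a good $j\in Z$. Let $u\in\Pi_a$ be primitive with $u_j=0$. The vectors in $R\setminus\{d^a\}$ together with $\mathbf 1_j$ are independent, since $c_j\ne0$. Hence $u$ is an edge direction. By Lemma A.1 we can choose its sign so that $u_k=c_k\ne0$ for some $k$.

The vector $c-u$ lies in $\Pi_a$, vanishes at $k$, and has the entry $\pm1$ at $j$. By the same reasoning it is an edge direction. Its entries therefore lie in $\{-1,0,1\}$, which forces $u_l\in\{0,c_l\}$ for every $l$. Thus $u$ and $c-u$ have disjoint supports, and they span $\Pi_a$.

If neither of them is mixed, then $\Pi_a$ is spanned by the positive part and the negative part of $c$. This cannot hold for both $a=1$ and $a=2$. □

## References

Ausubel, L. M. (2006). An efficient dynamic auction for heterogeneous commodities, *American Economic Review* **96**: 602–629.

Baldwin, E. and Klemperer, P. (2019). Understanding preferences: "Demand types", and the existence of equilibrium with indivisibilities, *Econometrica* **87**: 867–932.

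Ben-Zwi, O. (2016). Walrasian's characterization and a universal ascending auction. arXiv:1605.03826.

Ben-Zwi, O., Lavi, R. and Newman, I. (2013). Ascending auctions and Walrasian equilibrium. arXiv:1301.1153.

Blumrosen, L. and Nisan, N. (2010). Informational limitations of ascending combinatorial auctions, *Journal of Economic Theory* **145**: 1203–1223.

Danilov, V. and Grishukhin, V. (1999). Maximal unimodular systems of vectors, *European Journal of Combinatorics* **20**: 507–526.

Danilov, V., Koshevoy, G. and Murota, K. (2001). Discrete convexity and equilibria in economies with indivisible goods and money, *Mathematical Social Sciences* **41**: 251–273.

Demange, G., Gale, D. and Sotomayor, M. (1986). Multi-item auctions, *Journal of Political Economy* **94**: 863–872.

Drexl, M. and Kleiner, A. (2015). An efficient dynamic auction for general economies with indivisibilities. Working Paper, University of Bonn.

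Fujishige, S. and Yang, Z. (2025). A universally efficient dynamic auction for all unimodular demand types. Discussion Paper 25/02, University of York.

Gass, S. and Saaty, T. (1955). The computational algorithm for the parametric objective function, *Naval Research Logistics Quarterly* **2**: 39–45.

Goeree, J. K. and Holt, C. A. (2010). Hierarchical package bidding: A paper & pencil combinatorial auction, *Games and Economic Behavior* **70**: 146–169.

Granot, F. and Veinott, A. F. (1985). Substitutes, complements and ripples in network flows, *Mathematics of Operations Research* **10**: 471–497.

Gul, F. and Stacchetti, E. (1999). Walrasian equilibrium with gross substitutes, *Journal of Economic Theory* **87**: 95–124.

Gul, F. and Stacchetti, E. (2000). The English auction with differentiated commodities, *Journal of Economic Theory* **92**: 66–95.

Kelso, A. S. and Crawford, V. P. (1982). Job matching, coalition formation, and gross substitutes, *Econometrica* **50**: 1483–1504.

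Milgrom, P. and Strulovici, B. (2009). Substitute goods, auctions, and equilibrium, *Journal of Economic Theory* **144**: 212–247.

Morris, W. D. and Lawrence, J. (1989). Geometric properties of hidden Minkowski matrices, *SIAM Journal on Matrix Analysis and Applications* **10**: 229–232.

Murota, K. (2003). *Discrete Convex Analysis*, SIAM, Philadelphia.

Murota, K. and Shioura, A. (2026). Extension of excess demand ascending auction to multi-demand bidder model by discrete convex analysis approach. arXiv:2604.27765.

Pang, J.-S. and Chandrasekaran, R. (1985). Linear complementarity problems solvable by a polynomially bounded pivoting algorithm, *Mathematical Programming Study* **25**: 13–27.

Rothkopf, M. H., Pekeč, A. and Harstad, R. M. (1998). Computationally manageable combinational auctions, *Management Science* **44**: 1131–1147.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*, Wiley, New York.

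Sun, N. and Yang, Z. (2006). Equilibria and indivisibilities: Gross substitutes and complements, *Econometrica* **74**: 1385–1402.

Sun, N. and Yang, Z. (2009). A double-track adjustment process for discrete markets with substitutes and complements, *Econometrica* **77**: 933–952.
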